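# On the Size and Width of Optimal Embeddings for Networked Computation with Short Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is to be computed on an undirected capacitated network with $n$ nodes, following a computation DAG with $p$ vertices and positive integer weights. Intermediate values may be recomputed, but are not coded. Vyavahare, Limaye, Diwan and Manjunath expressed the maximum rate as a packing of embeddings, and proved it hard to find even on three nodes. We ask how complicated the optimal embeddings must be in terms of the total weight $\beta$ of the sources. For unit weights, $\beta$ is the number of sources.

We prove that, for every network and every DAG, the maximum rate is attained by embeddings that each compute at only $(2\beta)^{O(\beta)}$ nodes. We also show that $2^{\Omega(\beta)}$ nodes can be necessary. The upper bound implies that the DAGs with a given $\beta$ fall into finitely many classes, such that DAGs in one class have the same rate on every network.

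Although optimal embeddings can be exponentially large, they can be chosen to have a recursive decomposition along cuts of size $O(\beta\log 2\beta)$. This gives exact algorithms for the minimum cost embedding and the maximum rate, with running time $(np)^{O(\beta\log 2\beta)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis the exponent cannot be $o(\beta)$, even for unit weights.

**Keywords:** In-network computation, maximum computation rate, minimum cost embedding, parameterized complexity.

## I. Introduction

Suppose that a few sensors each produce a stream of readings, and that a sink wants the result of a long calculation on each set of readings. The calculation is described by a DAG $\mathcal G$, whose steps can be carried out anywhere in a network $\mathcal N$. If $\mathcal G$ is a tree with $\kappa$ sources, data from different sources are merged at most $\kappa-1$ times. A general DAG can separate and recombine the same data again and again, and it may pay to do this at many different places.

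**Example 1.** Let $\mathcal G$ be a $k\times k$ systolic array. One word enters each row and each column, and every cell replaces its two incoming words by two functions of them. At the far end of each row or column, the result is combined with a local word and delivered to the sink. Let $\mathcal N$ have the same shape, with capacity one word per link. Computing each cell at its own node gives rate one. The arguments of Section V show that no other placement does. Thus $4k$ sources force $k^2$ nodes to compute.

This raises a question. *If the sources are fixed while the DAG and the network grow, can the number of nodes that must compute grow without limit?* We show that it cannot. The structure behind this answer also gives an exact algorithm for the maximum rate.

Throughout, $\beta$ is the total weight of the sources. Weights can be divided by their greatest common divisor, so $\beta$ may count words instead of bits.

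### A. Exact algorithms for the maximum rate

Shah, Dey and Manjunath [2] found the maximum rate in polynomial time when $\mathcal G$ is a tree. Vyavahare et al. [1] treated general DAGs, allowing a value to be computed at several nodes, and characterized the rate by a packing linear program called CALP. They proved it MAX SNP-hard on three-node networks and solved it on two-node networks. They also approximated its restriction R-CALP, in which recomputation is forbidden.

For models in which each vertex is placed once, exact algorithms are known when $\mathcal G$ has bounded layer width or treewidth [3], [4], [5, Theorem 6.1]. These do not apply here, because a few inputs can fan out into an arbitrary circuit. The number of sources is proposed as a parameter in the discussion section of [1]. We know of no earlier algorithm that is polynomial for every fixed number of sources, even with unit weights.

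We solve CALP and the minimum cost embedding problem exactly, for arbitrary $\mathcal G$ and $\mathcal N$, in time $(np)^{O(\beta\log2\beta)}$ times a polynomial in the input length (Theorem 1). Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to the logarithm (Theorem 3). Some bound on the source weights is necessary (Remark 1).

### B. The number of computing nodes

We prove that $(2\beta)^{O(\beta)}$ computing nodes per embedding always suffice (Theorem 2). For infinitely many $\beta$, at least $2^{(\beta-5)/3}$ can be necessary (Theorem 4). The upper bound implies that only finitely many DAGs with a given $\beta$ can be told apart by their rates (Corollary 1).

The closest earlier result that we know is due to Seymour [6]. With integral data, an infeasible multicommodity flow instance can be contracted to an infeasible instance whose size is bounded in terms of the total demand. Krauthgamer and Mosenzon [7] showed that the number of terminals alone gives no such bound. Chuzhoy [8] constructed constant-quality flow sparsifiers whose size depends on the total terminal capacity. In geometry, Bosch [9] bounded the number of singular points of a Euclidean integral stationary network close to a line of given multiplicity.

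In the flow problems the metric is a dual variable that can be chosen, and in the geometric problem it is Euclidean. In our problem it is an arbitrary prescribed network metric.

### C. Techniques

Both upper bounds come from one exchange argument: move all the work done at a set of nodes to one node of that set. Such moves underlie the coincidence conditions of multifacility location theory [10].

Several other ideas are borrowed.

- Lemma 3 is a discrete form of the monotonicity formula for stationary networks and minimal surfaces [11], [12].
- Lemma 4 uses the random partition of Călinescu, Karloff and Rabani [13].
- Bounding the width of an optimal solution and then applying dynamic programming is an established approach to Steiner problems [14].
- Appendix A uses the expansion argument of Babai and Szegedy [15].
- Theorem 3 adapts Marx's grid tiling reduction [16].

## II. Notations and Problem Definition

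### A. Embeddings and CALP

The network $\mathcal N=(V,E)$ is connected and undirected, with $n$ nodes and link capacities $c(e)\ge0$. The DAG $\mathcal G=(\Omega,\Gamma)$ has $p$ vertices, sources $\omega_1,\dots,\omega_\kappa$, and a unique sink $\omega_p$. Each $v\ne\omega_p$ produces a value of positive integer weight $w(v)$. We put
$$\beta=\sum_{i=1}^\kappa w(\omega_i).$$
Source $\omega_i$ is located at node $s_i$, and the sink at node $t$. These nodes need not be distinct, but we exclude the trivial case in which they all coincide.

**Definition 1.** An *embedding* $\mathcal E$ consists of nonempty sets $I_v\subseteq V$ for $v\in\Omega$ and sets $F_v\subseteq E$ for $v\neq\omega_p$, such that:

1. $I_{\omega_i}=\{s_i\}$ and $I_{\omega_p}=\{t\}$;
2. for every $(u,v)\in\Gamma$, each node of $I_v$ holds $u$.

Here a node *holds* $u$ if it is joined to a node of $I_u$ by a possibly trivial path in $F_u$. A *computing node* is a member of some $I_v$, where $v$ is neither a source nor the sink. An *R-embedding* has $|I_v|=1$ for all $v$.

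The load of a link is $r_{\mathcal E}(e)=\sum_{v:\,e\in F_v}w(v)$.

In [1] an embedding is given as a list of paths. Their start nodes and links give the sets $I_v$ and $F_v$, with the same loads. Conversely, process the vertices in reverse topological order. Replace $F_v$ by a forest with one node of $I_v$ in each component, and delete the copies and links that serve no successor. This gives the path form without adding load or computing nodes.

The maximum rate is the value of CALP:
$$\max\Big\{\sum_{\mathcal E}x(\mathcal E)\ :\ x\ge0,\quad \sum_{\mathcal E}r_{\mathcal E}(e)x(\mathcal E)\le c(e)\ \ \forall e\in E\Big\}.$$
For link lengths $y\ge0$, the *cost* of $\mathcal E$ is $y\cdot r_{\mathcal E}$. The dual of CALP minimizes $c\cdot y$ over
$$\mathcal D=\{y\ge0:\ y\cdot r_{\mathcal E}\ge1\text{ for all }\mathcal E\}.\tag{1}$$

We use the polynomial-time equivalence of optimization and separation for rational polyhedra, including the recovery of an optimal dual solution [17, Chapter 6]. Applied to $\mathcal D$, it shows that solving CALP and finding the minimum cost reduce to each other through polynomially many calls with the same $\mathcal G$ and $\mathcal N$. See also [1, Theorem 3].

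### B. The skeleton of an optimal embedding

A *graph with legs* is a finite loopless multigraph with positive edge lengths, together with some half-edges, called legs. For a vertex set $U$ we use the following notation.

- $\partial U$ consists of the legs at $U$ and the edges with exactly one end in $U$.
- For $e\in\partial U$, its end in $U$ is $b_e$.
- $\ell(U)$ is the total length of the edges inside $U$.
- $d_U$ is the distance in the subgraph induced by $U$.

We call $U$ connected if this subgraph is connected, and we write $\deg z=|\partial\{z\}|$.

**Definition 2.** A graph with legs is *taut* if
$$\ell(U)<\sum_{e\in\partial U}d_U(z,b_e)\tag{2}$$
for every connected $U$ with $|U|\ge2$ and every $z\in U$.

**Lemma 1.** *Let $C$ be connected and $z\in C$. Suppose that (2) holds at $z$ for every connected $U$ with $z\in U\subseteq C$ and $|U|\ge2$. Then $\deg z\le|\partial C|$.*

*Proof.* Take a minimal connected $U$ with $z\in U\subseteq C$ and $|\partial U|\le|\partial C|$. Every $X$ with $z\in X\subseteq U$ has $|\partial X|\ge|\partial U|$, as one sees by passing to the component of $z$ in $X$. By Menger's theorem, $U$ contains edge-disjoint paths from $z$ to the vertices $b_e$, one for each $e\in\partial U$. This contradicts (2) unless $U=\{z\}$. ∎

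Fix lengths $y$, let $d$ be the resulting distance in $\mathcal N$, and let $\mathcal E$ be a minimum cost embedding. For a map $h:V\to V$ with $h(t)=t$, put
$$\operatorname{cost}(h)=\sum_iw(\omega_i)\,d(s_i,h(s_i))+\sum_{v\ne\omega_p}\ \sum_{ab\in F_v}w(v)\,d(h(a),h(b)).$$

The map gives an embedding $\mathcal E_h$ of cost at most $\operatorname{cost}(h)$, as follows. Send $\omega_i$ from $s_i$ to $h(s_i)$, and compute each non-source $v$ at $h(I_v)$. For each $ab\in F_v$, send $v$ between $h(a)$ and $h(b)$. All transmissions use shortest paths.

The cost of the identity map is at most that of $\mathcal E$. Hence the least value of $\operatorname{cost}(h)$ equals the minimum embedding cost. Choose a minimizer $h$ with the smallest image.

The *skeleton* $H$ has vertex set $h(V)$, with $w(\omega_i)$ legs at $h(s_i)$ for each $i$. For each $v$ and each $ab\in F_v$ with $h(a)\ne h(b)$, it has $w(v)$ parallel edges between $h(a)$ and $h(b)$. They are labelled $v$ and have length $d(h(a),h(b))$. Let $H^\circ$ be obtained by deleting $t$ and turning the edges that led to $t$ into legs.

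**Lemma 2.** *In $H$ we have $\deg t\le\beta$. The graph $H^\circ$ is taut, has at most $2\beta$ legs, and has a leg in every component.*

*Proof.* Let $U$ be connected in $H$, with $|U|\ge2$ and $z\in U$. Suppose that $t\notin U$ or $z=t$. Compose $h$ with the map that collapses $U$ to $z$. By the triangle inequality, the cost increases by at most $\sum_{e\in\partial U}d_U(z,b_e)-\ell(U)$. The image shrinks, so the cost must strictly increase. This proves (2) for these $U$ and $z$. Applied to two adjacent vertices, it also shows that all edge lengths are positive.

Lemma 1, applied to the component of $t$, gives $\deg t\le\beta$. Thus $H^\circ$ is taut and has at most $2\beta$ legs. By (2), a component without legs is an isolated vertex. It could be moved to $t$ at no cost, contrary to the choice of $h$. ∎

**Lemma 3.** *Let $U$ be a connected set in a taut graph, with $|\partial U|\le k$ and $z\in U$. Put $U_r=\{u\in U:d_U(z,u)\le r\}$ and $\nu(r)=|\partial U_r|$. Then, for all $r>0$,*
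$$\ell(U_r)\le kr\qquad\text{and}\qquad\int_0^r\nu(s)\,ds\le kr.$$

*Proof.* Define
$$A(r)=\ell(U_r)+\sum_{e\in\partial U_r}\big(r-d_U(z,b_e)\big).$$
The set $U_r$ is connected and contains shortest paths from $z$ to its vertices. So (2) gives $A(r)\le r\nu(r)$, which also holds when $U_r=\{z\}$.

While $U_r$ is constant, $A$ is linear with slope $\nu(r)$. When vertices enter $U_r$, the jump of $A$ is nonnegative by the triangle inequality. Hence $A(r)/r$ is nondecreasing. For large $r$ it is at most $\nu(r)\le k$. So $A(r)\le kr$ for all $r$, and both quantities in the lemma are at most $A(r)$. ∎

## III. An Exact Algorithm for CALP

**Theorem 1.** *For every $\mathcal N$ and $\mathcal G$, with rational lengths or capacities, a minimum cost embedding and an optimal solution of CALP can be found in time $(np)^{O(\beta\log 2\beta)}L^{O(1)}$, where $L$ is the input length.*

**Proof outline.** By Section II-A it suffices to find a minimum cost embedding.

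1. We show that taut graphs have small balanced cuts.
2. We use these cuts to decompose the skeleton recursively.
3. We search over all such decompositions by dynamic programming.

### A. Step 1 of the proof

For $k\ge1$ put $\lambda(k)=10k+8k\ln(16k)$.

**Lemma 4.** *Let $\mu$ be a probability measure on the vertices of a taut graph with at most $k$ legs. One can delete at most $\lambda(k)$ edges so that every component is a single vertex or has measure at most $1/2$.*

*Proof.* If no component has measure above $1/2$, delete nothing. Otherwise let $r$ be the least radius of a closed ball of measure above $1/2$, and let $z$ be its centre. If $r=0$, delete the edges at $z$. There are at most $k$ of them by Lemma 1.

Let $r>0$. By Lemma 3, some ball $B$ around $z$ with radius in $[r,2r]$ satisfies $|\partial B|\le2k$ and $\ell(B)\le2kr$. Delete its boundary edges. The rest of the graph has measure below $1/2$.

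Take a maximal set $Y\subseteq B$ with pairwise $d_B$-distances at least $r/4$, and regard edges as intervals. If $|Y|\ge2$, the open balls of radius $r/8$ around $Y$ are disjoint, and each contains length at least $r/8$. Hence $|Y|\le16k$.

Order $Y$ at random and choose $\rho$ uniformly in $[r/4,r/2]$. Assign each vertex of $B$ to the first point of $Y$ within $d_B$-distance $\rho$. Every part lies in a ball of radius less than $r$, so it has measure at most $1/2$.

An edge $e$ is cut only if the first centre that reaches one of its ends does not reach the other. Rank the centres by their distance to the nearer end. For the $j$th centre to cut $e$ in this way, it must precede the $j-1$ closer centres, and $\rho$ must lie in an interval of length at most $\ell(e)$. The expected number of cut edges is therefore at most
$$\frac{4\ell(B)}r\sum_{j=1}^{16k}\frac1j\le8k(1+\ln 16k).$$
Delete the cut edges for an outcome that meets this bound. ∎

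### B. Step 2 of the proof

Put $k=2\beta$ and $W=3\lambda(k)=O(\beta\log2\beta)$.

**Lemma 5.** *The vertex set of the skeleton can be recursively split in two, down to single vertices, so that every set $U$ that occurs has $|\partial U|\le W$.*

*Proof.* First split off $t$. By Lemma 2, both parts have boundary at most $k$. Now let $U\subseteq V(H^\circ)$ have $|U|\ge2$ and $|\partial U|\le W$. All degrees are at most $k$ by Lemma 1. So if $|\partial U|\le W-k$, we can split off any one vertex.

Otherwise $|\partial U|>2k$. Apply Lemma 4 to $H^\circ$, taking $\mu$ to be the distribution of $b_e$ for a uniformly random $e\in\partial U$. No vertex has measure above $1/2$, so neither does any resulting component. The components can therefore be grouped into two classes, each of measure between $1/3$ and $2/3$. These split $U$ into two nonempty sets, each with boundary at most $2W/3+\lambda(k)=W$. ∎

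### C. Step 3 of the proof

A *token* is a triple $(v,a,j)\in\Omega\times V\times\{0,\dots,n\}$. It asserts that node $a$ holds $v$. The counter $j$ prevents two nodes from each claiming to have received $v$ from the other. The *initial* tokens are $(\omega_i,s_i,0)$, and the *goal* is $(\omega_p,t,0)$.

A *piece* at node $q$ has a set $X$ of input tokens, none involving $\omega_p$, and a set $Y$ of output tokens located at $q$. Every output $(v,q,j)$ must satisfy one of the following conditions.

- (a) $X$ contains a token $(v,a,j')$ with $j'<j$.
- (b) $v$ is not a source, and each predecessor of $v$ occurs in $X$ or can be obtained from the values in $X$ by evaluating non-source vertices of $\mathcal G$.

The piece costs $\sum_{(v,a,j)\in X}w(v)d(a,q)$. A *plan* is a family of pieces that outputs the goal, and in which every input is initial or is an output of the family.

*A plan gives an embedding of no greater cost.* For each input $(v,a,j)$ of a piece at $q$, put a shortest $a$–$q$ path in $F_v$. Let every node compute whatever it can. Order the tokens first by a topological order of $\mathcal G$ and then by counter. Both (a) and (b) derive an output from strictly earlier inputs. By induction all outputs are true, so $t$ holds the predecessors of the sink. Every vertex is an ancestor of the sink, so every $I_v$ is nonempty.

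*The skeleton gives a plan of minimum cost.* We make one piece at each vertex $q$ of $H$. Suppose that edges labelled $v$ connect $q$ to $h(I_v)$. Let $j(v,q)$ be the least number of such edges needed, plus one if $v$ is a source. The piece at $q$ outputs $(v,q,j(v,q))$, justified as follows.

- If $q\notin h(I_v)$, it takes as input the token for $v$ at the preceding vertex on such a path.
- If $v=\omega_i$ and $q=h(s_i)$, it takes the initial token as input.
- Otherwise $v$ is computed at $q$, and (b) holds by induction in topological order.

Different inputs are paid for by different edges or legs, so the plan costs at most $\operatorname{cost}(h)$.

For $U\subseteq V(H)$, let $X_U$ consist of the inputs of pieces in $U$ that are not outputs of pieces in $U$. Let $Y_U$ consist of the outputs of pieces in $U$ that are used outside $U$ or equal the goal. Both sets have size at most $|\partial U|+1$. If $U$ is split into $U_1$ and $U_2$, the corresponding pairs $(X,Y)$, $(X_1,Y_1)$, $(X_2,Y_2)$ satisfy
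$$X_1\subseteq X\cup Y_2,\qquad X_2\subseteq X\cup Y_1,\qquad Y\subseteq Y_1\cup Y_2.\tag{3}$$

*The algorithm.* Keep a table $T(X,Y)$ indexed by pairs of token sets of size at most $W+1$. Initialize each entry to the least cost of a single piece with these inputs and outputs, or to $\infty$ if there is none. For $n$ rounds, and for all triples of pairs satisfying (3), set
$$T(X,Y)\leftarrow\min\{T(X,Y),\ T(X_1,Y_1)+T(X_2,Y_2)\}.$$
Return the least entry for which $X$ consists of initial tokens and $Y$ contains the goal.

With each finite entry we store a set of pieces of at most that cost, taking unions at updates. By (3), its outputs include $Y$, and each of its inputs is in $X$ or is one of its outputs. The returned set is therefore a plan.

Conversely, induction along the decomposition of Lemma 5 shows that the final value of $T(X_U,Y_U)$ is at most the cost of the pieces in $U$. So the returned plan has minimum cost.

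There are $pn(n+1)$ tokens, so the algorithm performs $(np)^{O(W)}$ operations. This proves Theorem 1. ∎

## IV. The Number of Computing Nodes

Let $M(\beta)=((2\beta)!)^{13}$.

**Theorem 2.** *For every $\mathcal N$, $\mathcal G$ and link lengths, some minimum cost embedding has at most $M(\beta)$ computing nodes. For all capacities, CALP has an optimal solution in which each embedding has at most $M(\beta)$ computing nodes. Both statements also hold for R-embeddings and R-CALP.*

**Proof outline.**

1. We show that a fixed family of paths in a taut graph cannot interact too many times.
2. We deduce that a connected set with boundary $k$ is covered by $k^{11}$ connected sets with smaller boundary.
3. We apply induction on $k$.

### A. Step 1 of the proof

The following lemma is proved in Appendix A.

**Lemma 6.** *Let $K_1,\dots,K_{2g^4}$ be connected graphs on $\{1,\dots,g\}$. Every permutation of this set is a product $\tau_1\cdots\tau_{2g^4}$, where $\tau_j$ is the identity or transposes the ends of an edge of $K_j$.*

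A *bundle* of width $g$ and length $q$ is a vertex set $C$, partitioned into connected blocks $C_1,\dots,C_q$, together with $g$ edge-disjoint paths inside $C$. Each path must visit all the blocks in order, meeting each in a subpath. The boundary $\partial C$ must consist of $2g$ elements, one at each end of each path.

**Lemma 7.** *In a taut graph, a bundle of width $g$ has length less than $8g^4$.*

*Proof.* Suppose that $q\ge8g^4$. Let path $P_i$ run from $a_i$ to $b_i$, and let $z_i$ be its last vertex in block $4g^4$. Call an edge inside $C$ *spare* if it lies on no $P_i$.

Let $L_1$ be the total length of the paths up to the vertices $z_i$, plus that of the spare edges inside the first $4g^4$ blocks. Define $L_2$ in the same way for the remaining parts. Then $L_1+L_2\le\ell(C)$.

Join $i$ and $i'$ in a graph $K_j$ if a possibly trivial path of spare edges inside $C_j$ connects $P_i$ to $P_{i'}$. Since $C_j$ is connected, so is $K_j$. Divide the first $4g^4$ blocks into two halves, and select the half with the smaller spare length.

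Start a walker at each $a_i$, moving forward. In each selected block, two walkers may exchange paths by crossing a spare path in opposite directions. By Lemma 6, we can make walker $i$ finish at $z_{\pi(i)}$ for any prescribed permutation $\pi$. Each path edge is used once, and each spare edge of the selected half at most twice. Thus
$$\sum_i d_C(a_i,z_{\pi(i)})\le L_1.$$

Average over $\pi$, and argue in the same way on the other side of the vertices $z_i$. We obtain
$$\frac1g\sum_{j}\sum_i\big(d_C(z_j,a_i)+d_C(z_j,b_i)\big)\le L_1+L_2\le\ell(C).$$
So some $z_j$ violates (2). ∎

### B. Step 2 of the proof

**Lemma 8.** *Let $U$ be a connected set in a taut graph, with $|U|\ge2$ and $|\partial U|=k$. Then $k\ge3$, and $U$ is a union of at most $k^{11}$ connected sets, each with boundary smaller than $k$.*

*Proof.* If $k\le2$, then (2) fails at a vertex $b_e$, or at any vertex when $k=0$. So $k\ge3$.

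All distances below are taken in $U$. Call $X\subseteq U$ *light* if $|\partial X|<k$. The components of a light set are light.

*Choosing a centre.* Let $\rho$ be the least radius of a closed ball that is contained in no light set, and let $z$ be its centre. Put $\delta(u)=d_U(z,u)$, and define $U_r$ and $\nu(r)$ as in Lemma 3. Let $b_1,\dots,b_k$ be the ends in $U$ of the elements of $\partial U$.

By Menger's theorem there are edge-disjoint paths $P_1,\dots,P_k$ in $U$, with $P_i$ running from $U_\rho$ to $b_i$. We call them *strands*. If $\rho=0$, they contradict (2). So we may rescale to make $\rho=1$. Every open ball of radius one then lies in a connected light set, and
$$\sum_i\delta(b_i)-k\le\ell(U)<\sum_i\delta(b_i).\tag{4}$$

For a strand edge $e$ traversed from $u$ to $u'$, define its *slack* as $\ell(e)-\delta(u')+\delta(u)\ge0$. The other edges inside $U$ are *spare*, and their slack is their length. By (4), the total slack is less than $k$.

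*Covering an annulus.* We claim that the vertices with $r\le\delta\le r+\Delta$ are covered by $2k(\Delta+2)$ connected light sets.

Take a maximal subset $Y$ of these vertices with pairwise distances at least one. The open unit balls around $Y$ cover them. Regard edges as intervals. If $|Y|\ge2$, the open balls of radius $1/2$ around $Y$ are disjoint, and each contains length at least $1/2$.

These balls lie in the region $r-\frac12<\delta<r+\Delta+\frac12$. Within that region a strand has length at most $\Delta+1$ plus its slack. Including spare edges, the region has length at most $k(\Delta+2)$. The claim follows.

*Slabs.* For $r\ge1$ we have $\nu(r)\ge k$. Call such an $r$ *clean* if $\nu(r)=k$. Lemma 3 gives $\int_1^\infty(\nu(r)-k)\,dr\le k$, so the radii $r\geq1$ that are not clean have measure at most $k$. Choose clean radii
$$r_j\in[\,3k^2+2kj,\ 3k^2+2k(j+1)\,),\qquad j=0,1,\dots,$$
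until $U_{r_j}=U$. By the claim, $U_{r_0}$ is covered by $9k^3$ connected light sets, and each *layer* $U_{r_{j+1}}\setminus U_{r_j}$ by $10k^2$.

A *slab* is a union of consecutive layers. Extend each strand by its element of $\partial U$. At a clean radius $r$, each extended strand contains exactly one element of $\partial U_r$, and these exhaust $\partial U_r$. So a strand meets a slab in a subpath or not at all. Moreover, the boundary of a component of a slab has exactly two elements for each strand that meets it.

Since $U$ is connected, every component of a slab meets a strand. Call a slab *heavy* if some component meets at least $k/2$ strands. A slab that is not heavy is a union of at most $k$ connected light sets.

Starting at $r_0$, repeatedly take the shortest heavy slab that begins where the previous one ended. This gives slabs $S_1,\dots,S_q$ and a remainder that is not heavy. Each $S_j$ consists of a slab that is not heavy, possibly empty, followed by one layer. So $U$ is covered by at most
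$$9k^3+q(10k^2+k)+k\tag{5}$$
connected light sets. We show that $q<k^6$. Then (5) is at most $12k^8\le k^{11}$.

*Reachable ends.* Join $i$ and $i'$ in a graph $K_j$ if a possibly trivial spare path inside $S_j$ connects $P_i$ and $P_{i'}$. The strands that meet one component of $S_j$ form a component of $K_j$. Define
$$R_i(q+1)=\{i\},\qquad R_i(j)=R_i(j+1)\cup\bigcup_{ii'\in K_j}R_{i'}(j+1).$$
We claim that
$$|R_i(j)|\le k/2\quad\text{whenever }P_i\text{ meets }S_j.\tag{6}$$

Let $u$ be the first vertex of $P_i$ in $S_j$, so that $\delta(u)>3k^2$. For each $i'\in R_i(j)$ there is a walk from $u$ to $b_{i'}$ that follows strands forward and crosses at most one spare path per slab. It repeats no edge. Its length exceeds the increase in $\delta$ by at most twice the total slack. Hence
$$d_U(u,b_{i'})\le\delta(b_{i'})-\delta(u)+2k.$$
For all other $i'$ we have $d_U(u,b_{i'})\le\delta(b_{i'})+\delta(u)$. If $|R_i(j)|>k/2$, summing and using (4) gives
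$$\sum_{i'}d_U(u,b_{i'})\le\sum_{i'}\delta(b_{i'})-\delta(u)+2k^2<\ell(U).$$
This contradicts (2), and proves (6).

*Finding a long bundle.* Suppose that $q\ge k^6$. The sets $R_i(j)$ are monotone in $j$, so fewer than $k^2$ indices $j$ change any of them. Hence there is a run of $k^4$ consecutive indices at which none changes. Write $R_i$ for their values on this run.

For $j$ in the run, strands adjacent in $K_j$ have the same set $R_i$. Let $I$ be the set of strands meeting a component that makes $S_j$ heavy. Their common set $R_i$ contains $I$, and has size at most $k/2\le|I|$ by (6). So it equals $I$, and $|I|=k/2$. Since always $i\in R_i$, it follows that $I=\{i:R_i=I\}$.

Distinct sets of this kind are disjoint, so there are at most two. One of them, $I$, occurs for at least $k^4/2=8(k/2)^4$ indices of the run. No component of a slab in the run meets both a strand in $I$ and a strand outside $I$.

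Divide the run into $8(k/2)^4$ consecutive groups, each containing an occurrence of $I$. For each group, form a block from all the components of its slabs that meet strands of $I$. The block is connected, because all these strands pass through one of its components. The boundary of the union of the blocks consists of the element by which each strand of $I$ enters and the element by which it leaves.

We have found a bundle of width $k/2$ and length $8(k/2)^4$, contrary to Lemma 7. ∎

### C. Step 3 of the proof

By Lemma 8 and induction, a connected set with boundary at most $k$ in a taut graph has at most $(k!)^{11}$ vertices. By Lemmas 1 and 2, $H^\circ$ has at most $2\beta$ components, and its degrees are at most $2\beta$. So the skeleton has at most $M(\beta)$ vertices and at most $M(\beta)$ edges. The minimum cost embedding $\mathcal E_h$ computes only at vertices of the skeleton.

This holds for every $y$. Therefore the embeddings with at most $M(\beta)$ computing nodes already define the polyhedron (1). By duality, restricting CALP to them does not change its value.

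Finally, if $\mathcal E$ is an R-embedding then so is every $\mathcal E_h$. The same proof thus applies within that class. This proves Theorem 2. ∎

Call two weighted DAGs with the same number of sources *equivalent* if they have the same maximum rate for every capacitated network and every choice of $s_1,\dots,s_\kappa,t$.

**Corollary 1.** *For each $\beta$ there are finitely many equivalence classes of DAGs of total source weight $\beta$. In particular, every DAG is equivalent to one whose size and weights are bounded by a function of $\beta$.*

*Proof.* A *pattern* is a multigraph with at most $M(\beta)+\beta$ vertices, at most $M(\beta)+\beta$ edges, and marked vertices $s_1,\dots,s_\kappa,t$. Say that $\mathcal G$ *fits* a pattern if it has an embedding there with loads at most the edge multiplicities.

Suppose that $\mathcal G$ fits a pattern, and map the pattern into $V$ respecting the marks. This gives an embedding in $\mathcal N$ whose cost is at most the sum of the distances spanned by the pattern's edges. The skeleton, with its legs extended to new source vertices, is such a pattern and attains the minimum cost.

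So the set of patterns that $\mathcal G$ fits determines the minimum cost for all lengths. It therefore determines (1), and hence the rate. There are finitely many sets of patterns. ∎

## V. Lower Bounds

Both lower bounds use the following construction, in which recomputation gives no advantage.

### A. Threads and meetings

A *timed network* assigns a time $\tau(a)$ to each node, with different times at the two ends of every link. Let $y_0(e)$ be the absolute time difference across $e$.

Take a finite set of *meetings* and a family of *threads*. A thread $\alpha$ has a start node $s_\alpha$ and a sequence of meetings. All these sequences are consistent with one linear order, and every meeting lies on a thread. Some meetings are *pinned* to nodes.

We form a DAG with unit weights as follows.

- Each thread has a source at its start node, and each pinned meeting has a source at its node.
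- For each meeting $x$ on $\alpha$ there is a vertex $(\alpha,x)$. Its predecessors are the preceding vertices of all the threads through $x$, and the source of $x$ if $x$ is pinned.
- The last vertex of each thread is a predecessor of the sink.

A *realization* places the meetings at nodes, respecting the pins. It also gives each thread a path of increasing time from $s_\alpha$ to $t$ that visits its meetings in order. A realization defines an R-embedding whose load on a link is the number of paths using that link. Its $y_0$-cost is
$$\Lambda=\sum_\alpha\big(\tau(t)-\tau(s_\alpha)\big).$$

**Lemma 9.** *Every embedding has $y_0$-cost at least $\Lambda$. An embedding of cost $\Lambda$ has the same loads as some realization, and computes at every node where that realization places a meeting.*

*Proof.* Let $v_0,\dots,v_m$ be the vertices of a thread $\alpha$, starting with its source. Put $q_{m+1}=t$. Working backwards, choose $q_j\in I_{v_j}$ and a path in $F_{v_j}$ from $q_j$ to $q_{j+1}$. These paths form a walk from $s_\alpha$ to $t$. Different threads carry different values, so the cost is at least $\Lambda$.

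If equality holds, each walk increases in time, each $F_{v_j}$ is exactly the chosen path, and the sources of pinned meetings are not transmitted.

Every node that holds $v_j$ then lies on the walk no later than $q_{j+1}$. Indeed, such a node lies on $F_{v_j}$ or in $I_{v_j}$. In the second case it is $s_\alpha$ or holds $v_{j-1}$, and induction applies.

Suppose that $\alpha$ and $\alpha'$ share a meeting $x$. The chosen copy of $(\alpha',x)$ holds the preceding value of $\alpha$. It therefore lies on the walk of $\alpha$, no later than the chosen copy of $(\alpha,x)$. By symmetry the two copies are at the same node, and we place $x$ there. If $x$ is pinned, this node holds the source of $x$, so it is the pinned node. ∎

### B. The exponent of the running time

**Theorem 3.** *Minimum cost embedding is W[1]-hard with parameter $\kappa$, even when all weights are one and all vertices of $\mathcal G$ except the sink have in-degree and out-degree at most two. Under ETH, neither it nor CALP can be solved on these instances in time $F(\kappa)L^{o(\kappa)}$ for any computable $F$, where $L$ is the input length.*

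*Proof.* We reduce from finding a $k$-clique in a graph $K$. This problem is W[1]-hard, and under ETH it has no algorithm with running time $F(k)|V(K)|^{o(k)}$ [18].

For $1\le i,j\le k$, *cell* $(i,j)$ has a node $(i,j,a,b)$ for each ordered pair of vertices of $K$ such that $a=b$ if $i=j$, and $ab\in E(K)$ if $i\ne j$. Link $(i,j,a,b)$ to all nodes of the forms $(i,j+1,a,b')$ and $(i+1,j,a',b)$.

Add border nodes $(i,0)$, $(i,k+1)$, $(0,j)$ and $(k+1,j)$, each linked to every node of the adjacent cell. The time of a node is the sum of its first two coordinates. Link all the nodes $(i,k+1)$ and $(k+1,j)$ to $t$, which has time $2k+2$.

Row thread $i$ starts at $(i,0)$, visits meetings $x_{i1},\dots,x_{ik}$, and ends with a meeting of its own pinned at $(i,k+1)$. Column thread $j$ starts at $(0,j)$, visits $x_{1j},\dots,x_{kj}$, and ends with a meeting pinned at $(k+1,j)$. The DAG has $4k$ sources and the stated degrees.

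In a realization, neither coordinate decreases along a path. So row thread $i$ stays in row $i$ up to its pin, and keeps one label $a_i$. Likewise column thread $j$ keeps one label $b_j$. Meeting $x_{ij}$ must be at $(i,j,a_i,b_j)$. The diagonal cells give $a_i=b_i$, and the other cells show that $a_1,\dots,a_k$ is a clique. Conversely, a clique gives a realization.

By Lemma 9, an embedding of cost $\Lambda$ exists exactly when $K$ has a $k$-clique. We may keep only the component of $t$, since there is no clique if it misses a source. The statement for CALP follows from the equivalence in Section II-A. ∎

### C. Exponentially many computing nodes

**Theorem 4.** *For every $J\ge1$ there are a unit-weight DAG with $3J+5$ sources and a capacitated network such that every embedding in the support of an optimal CALP solution has at least $2^J$ computing nodes.*

*Proof.* The network has a node $s$ at time $0$, the sink $t$ at time $1$, and disjoint levels $X_0,\dots,X_J$. Level $X_0$ has four nodes at distinct times in $(0,1)$.

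Suppose that $X_j=\{x_1,\dots,x_m\}$, in order of time. For each pair $(x,x')$ of the form $(x_i,x_{i+1})$ or $(x_i,x_{i+2})$, level $X_{j+1}$ has a new node $\operatorname{mid}(x,x')$ at the average of their times. These $2m-3$ times are distinct, since they increase along the index pairs $(1,2),(1,3),(2,3),(2,4),\dots$. Thus $|X_j|=2^j+3$.

There is a meeting for each node of each level. The meetings of $X_0$ are pinned at their own nodes. All threads start at $s$.

- For $j<J$, there are three threads of level $j$. They visit, respectively, all members of $X_j$, the odd-indexed members, and the even-indexed members. Between consecutive members $x,x'$, a thread also visits $\operatorname{mid}(x,x')$.
- There is one thread of level $J$, which visits all of $X_J$ in order.

This gives $3J+5$ sources.

The *standard path* of a thread goes from $s$ to $t$ through the nodes that name its meetings. The links of the network are the links of these paths, and each link inherits the level of its threads. The capacity of a link is the number of standard paths using it. So rate one is feasible.

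Consider an optimal CALP solution. Since $y_0\cdot c=\Lambda$, Lemma 9 shows that its rate is one and that every embedding in its support corresponds to a realization. We prove by induction on $j$ that each of these realizations has the following properties.

1. Threads of level below $j$ follow their standard paths.
2. Meetings of level at most $j$ are at their own nodes.
3. Threads of level at least $j$ use no link of level below $j$.

For $j=0$ these follow from the pins. Assume them for some $j<J$. Give each link $e$ of level $j$ the length $1/y_0(e)$, and give all other links length zero.

Consider a thread of level $j$ between consecutive meetings $x,x'\in X_j$, whose times differ by $\Delta$. By property 3, the first and last links of this segment have level $j$. They are distinct, because no link joins two nodes of $X_j$. If they span times $\Delta_1$ and $\Delta_2$, then $\Delta_1+\Delta_2\le\Delta$. So the segment has length at least
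$$\frac1{\Delta_1}+\frac1{\Delta_2}\ge\frac4\Delta.$$
Equality holds only for the standard segment $x,\operatorname{mid}(x,x'),x'$.

Similarly, the segment from $s$ to the first meeting $x$ has length at least $1/\tau(x)$, with equality only for the direct link. The final segment is treated in the same way.

Hence every realization under consideration costs at least as much as the standard one. By the capacity constraints, their average cost is at most the standard cost. So each attains equality.

It follows that the threads of level $j$ are standard, and that higher threads use no link of level $j$. In particular, higher threads avoid $X_j$. The meeting $\operatorname{mid}(x,x')$ lies on the segment $x,\operatorname{mid}(x,x'),x'$ and also on a thread of level $j+1$. It is therefore at its own node. This completes the induction.

By Lemma 9, every embedding in the support computes at all nodes of $X_J$. ∎

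**Remark 1.** The parameter $\beta$ in Theorem 1 cannot be replaced by $\kappa$ unless P = NP. The hard three-node instances of [1, Theorem 4] have unit link lengths, and their sources lie at two nodes. At each of these nodes, add one new source that feeds all the old sources there. Give it weight larger than the total weight of the old sources. A minimum cost embedding never transmits a new source, so the optimum is unchanged, and now $\kappa=2$.

## VI. Discussion

The total weight of the sources controls optimal embeddings, however large the DAG and the network are. The worst-case number of computing nodes lies between $2^{\Omega(\beta)}$ and $2^{O(\beta\log2\beta)}$. Under ETH, the best exponent for an exact algorithm cannot be $o(\beta)$, and Theorem 1 attains $O(\beta\log2\beta)$. We have not closed either logarithmic gap.

In Theorem 3 the DAG is small and the difficulty lies in the network. This leaves open an algorithm with running time $F(\beta)\,p^{O(1)}n^{O(\beta\log2\beta)}$. Corollary 1 shows that a bounded equivalent DAG always exists, so it would suffice to find one in fixed-parameter time. Our exchange argument uses symmetric distances, and we do not know whether similar bounds hold for directed networks.

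## Appendix A. Proof of Lemma 6

The case $g=1$ is trivial. Given a connected graph on $\{1,\dots,g\}$, every permutation is a product of at most $g^2/2$ of its edge transpositions. To see this, move the correct item to a leaf of a spanning tree, delete the leaf, and repeat.

Let $A$ be a set of at most $g!/2$ permutations. For a uniformly random $\pi$,
$$\mathbb E\,|A\pi\setminus A|=|A|\Big(1-\frac{|A|}{g!}\Big)\ge\frac{|A|}2.$$
Also $|A\pi\pi'\setminus A|\le|A\pi\setminus A|+|A\pi'\setminus A|$ for all $\pi,\pi'$. Hence every connected graph has an edge transposition $\tau$ with $|A\tau\setminus A|\ge|A|/g^2$.

Thus the set of attainable products grows by a factor of at least $1+g^{-2}$ with each graph, until it contains more than half of all permutations. Since $(1+g^{-2})^{g^4}\ge2^{g^2}>g!$, this happens within $g^4$ steps.

Let $A$ and $B$ be the sets of products attainable from the first and the last $g^4$ graphs. Each contains more than half of all permutations. So for every $\pi$ the sets $A$ and $\pi B^{-1}$ intersect, and therefore $\pi\in AB$. ∎
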